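\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\wick}[1]{\mathopen{:}#1\mathclose{:}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\large\bf Optimal almost sure approximation by Hermite processes and
applications to LSE for fractional Ornstein--Uhlenbeck processes with $H>3/4$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} Let $S$ be the partial sum process of a Hermite
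polynomial of a stationary Gaussian process, in the regime where its scaling
limit is a non-Gaussian Hermite process of index $h\in(1/2,1)$. We assume that
the covariance is a power up to a remainder $O(|t|^{-1-\nu})$, $\nu>0$, and that
the spectral density obeys a polynomial lower bound. For nondecreasing $r$, we
couple $S$ with the Hermite process with almost sure error $O(r(t))$ whenever
$\int^\infty r(t)^{-(4h-1)/(1-h)}dt<\infty$. This condition is also necessary
when an explicit constant does not vanish, as is the case for the Hermite
variations of fractional Brownian motion. The critical exponent $(1-h)/(4h-1)$
is always smaller than the exponent $1/2$ of the usual coupling. We deduce the
exact almost sure rate at which the least squares estimator (LSE) of an ergodic
fractional Ornstein--Uhlenbeck process with $3/4<H<1$ is approximated by a
random ratio built from a Rosenblatt process.

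\medskip\noindent{\bf Key words:} Almost sure invariance principle; non-central
limit theorem; Hermite process; least squares estimator; fractional
Ornstein--Uhlenbeck process.}

\section{Introduction}

An almost sure invariance principle places a random walk and its limit process
on one probability space so that their paths stay close. Pathwise limit theorems
then pass from the limit to the walk. Lacey and Philipp \cite{LP} obtained the
almost sure central limit theorem (ASCLT) in this way. For independent,
identically distributed steps, the smallest possible error was found by
Koml\'os, Major and Tusn\'ady \cite{KMT}. Berkes, Liu and Wu \cite{BLW} extended
their polynomial rates to weakly dependent sequences, and Chatterjee \cite{Ch}
gave a proof by Stein's method for the simple random walk. In these works the
limit is Brownian motion.

Under long-range dependence the limit may be neither Gaussian nor Markov. Let $Y$
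be a stationary Gaussian process with covariance $\rho(t)\sim|t|^{-\alpha}$, and
let $S_t$ be the sum or integral up to time $t$ of the $q$th Hermite polynomial
of $Y$, with $q\ge2$ and $q\alpha<1$. Dobrushin and Major \cite{DM} and Taqqu
\cite{T79} proved that the scaling limit of $S$ is a Hermite process $Z$,
self-similar of index $h=1-q\alpha/2$. For $q=2$ it is the Rosenblatt process.

Almost sure results under long-range dependence include laws of the iterated
logarithm (Taqqu \cite{T77}, Mori and Oodaira \cite{MO}) and, for $q=1$,
approximations by fractional Brownian motion (see Cs\'aki \emph{et al.}\
\cite{CCK}). The work closest to ours is that of Breton and Nourdin \cite{BN}.
For fractional Gaussian noise they build $S$ and $Z$ from the same fractional
Brownian motion, and their estimate amounts to $\|S_n-Z_n\|_2=O(\sqrt n)$. This
gives an almost sure error $n^{1/2+o(1)}$. For $q\ge2$ we know of no earlier
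coupling with an exponent below $1/2$, and of no polynomial almost sure lower
bound valid for all couplings.

We determine the optimal rate. Suppose that
$\rho(t)=|t|^{-\alpha}+O(|t|^{-1-\nu})$ with $\nu>0$, that the spectral density
satisfies the lower bound (H2) of Section 3, and that
$\tau=\lim t^{-1}(\E S_t^2-\E Z_t^2)$ is not zero. Theorems \ref{upper} and
\ref{lower} say that, for nondecreasing $r$,
\[
\text{some coupling has } S_t-Z_t=O(r(t))\text{ a.s.}
\quad\Longleftrightarrow\quad
\int_1^\infty r(t)^{-\frac{4h-1}{1-h}}\,dt<\infty .
\]
The existence of the coupling does not need $\tau\ne0$. All three assumptions
hold for fractional Gaussian noise. The critical exponent $(1-h)/(4h-1)$
decreases from $1/2$ to $0$ as $h$ goes from $1/2$ to $1$. For instance, it is
$1/8$ when $h=3/4$.

The coupling rests on the following idea. Interpolating between two covariances
changes the law of $S$ by a second order operator, much as if a Brownian motion
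were added. To each dyadic interval we attach a vector field that increases the
increment of $S$ over this interval at unit speed. The fields of an interval and
of its parent have the same effect on the path outside the parent. Hence the
operator can be moved up the dyadic tree, at the price of a \emph{local}
displacement of order $\ell^{1-h}$ at scale $\ell$. At the scale where we stop,
two integrations by parts turn it into a change of density, whose squared $L^2$
norm is of order $\ell^{1-4h}$ per unit of time. Setting $\ell^{1-h}=r(t)$ gives
the integral above. Several ingredients are classical: Slepian's interpolation
\cite{Sl}, Malliavin's integration by parts \cite{Nu}, the dyadic decomposition
of time used in \cite{KMT}, and transport with a source term (see \cite{PR}).

We apply the result to the fractional Ornstein--Uhlenbeck process
\begin{equation}\label{OU}
X_0=0,\qquad dX_t=-\theta X_t\,dt+dB_t,\qquad\theta>0,
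\end{equation}
where $B$ is a fractional Brownian motion with Hurst parameter $H$.

\medskip
\emph{In the continuous case}, the LSE $\widehat\theta_t$ was introduced by Hu
and Nualart \cite{HN}. C\'enac and Es-Sebaiy \cite{CE} proved that it satisfies
the ASCLT for $1/2<H<3/4$, by viewing its error as a random ratio whose
denominator tends to $1$. Their paper is our starting point. For $H>3/4$, Hu,
Nualart and Zhou \cite{HNZ} showed that the normalized error converges in law to
a Rosenblatt variable. We prove that, for $3/4<H<1$ and an explicit constant $b$,
a representation
\[
\widehat\theta_t=\frac{\theta}{1+bZ_t/t}+O\Big(\frac{r(t)}t\Big)\quad\text{a.s.}
\]
exists if and only if $\int_1^\infty r(t)^{-(8H-5)/(2-2H)}dt<\infty$ (Theorem
\ref{cont}).

\medskip
\emph{In the discrete case}, we consider the moment estimator of Hu and Song
\cite{HS} with a fixed step. For $3/4<H<1$ the same rates are attained at every
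step, and they are optimal at all sufficiently small steps (Theorem \ref{disc}).

\medskip
Section 2 collects the Gaussian tools. Section 3 contains the two general
theorems and their proofs, and Section 4 treats the estimators. We do not treat
the boundary case $q\alpha=1$, or general functions of Hermite rank $q$.

\section{Preliminaries}

We fix an integer $q\ge2$ and $\alpha\in(0,1/q)$, and set
\[
h=1-\frac{q\alpha}2,\qquad \kappa=\frac{4h-1}{1-h}.
\]
Note that $\alpha\le1-h$ and $1<4h-1<3$. A \emph{rate} is a nondecreasing function
$r:[1,\infty)\to(0,\infty)$. A \emph{dyadic interval} is an interval
$I=((i-1)2^j,i2^j]$ with $i\ge1$, $j\ge0$. Its length is $|I|$, and its parent
$\hat I$ is the dyadic interval of length $2|I|$ that contains it. The increment
of a path $x$ over $I$ is $x(I)$. The letters $c,C$ denote positive constants.

We refer to Janson \cite{Ja} for Wick products. If $N$ is centered Gaussian with
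variance $v$, then $\wick{N^k}=P_k(N,v)$, where $P_k(x,v)=v^{k/2}H_k(x/\sqrt v)$
and $H_k$ is the monic Hermite polynomial. We have
\begin{equation}\label{heat}
\partial_xP_k=kP_{k-1},\qquad \partial_vP_k+\tfrac12\partial_x^2P_k=0 .
\end{equation}
By Wick's formula, the expectation of a product of Wick monomials is a sum of
products of covariances, indexed by the pairings of the factors in which no pair
lies inside one monomial. For jointly Gaussian $N,N'$,
\begin{equation}\label{product}
\wick{N^q}\;\wick{N'^q}=\sum_{j=0}^q(q-j)!\binom qj^2(\E NN')^{q-j}\,\wick{N^jN'^j}.
\end{equation}
On a finite sum of Wiener chaoses all the $L^p$ norms, $1\le p<\infty$, are
equivalent (hypercontractivity). We also use Finner's inequality \cite{Fi} in the
following form: on a product of probability spaces, if each coordinate is an
argument of at most $q$ of the functions $F_i$, then
$\int\prod_i|F_i|\le\prod_i\|F_i\|_q$.

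Let $f_0(x)=c_\alpha|x|^{\alpha-1}$ be the function whose Fourier transform is
$|t|^{-\alpha}$, and let $f_\varepsilon(x)=f_0(x)/(1+\varepsilon^2x^2)$. Given a
Hermitian Gaussian white noise $\widehat W$, define for $\varepsilon\ge0$ the
multiple Wiener--It\^o integrals
\[
Z^\varepsilon_t=\int_{\R^q}\frac{e^{it(x_1+\dots+x_q)}-1}{i(x_1+\dots+x_q)}
\prod_{j=1}^q\sqrt{f_\varepsilon(x_j)}\,\widehat W(dx_j).
\]
By a \emph{Hermite process} we mean a continuous process $Z$ with the law of $Z^0$
\cite{DM,T79}. It is $h$-self-similar with stationary increments, and
$\E Z_t^2=q!\int_0^t\int_0^t|s-s'|^{-q\alpha}ds\,ds'$. By dominated convergence,
$Z^\varepsilon_t\to Z^0_t$ in $L^2$, hence in every $L^p$, as $\varepsilon\to0$.

For $\varepsilon>0$ we have $Z^\varepsilon_t=\int_0^t\wick{(Y^\varepsilon_s)^q}\,ds$,
where $Y^\varepsilon$ is the stationary Gaussian process with spectral density
$f_\varepsilon$. Its covariance is
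\begin{equation}\label{rhoeps}
\rho_\varepsilon(t)=\frac12\int_\R e^{-|x|}\,|t-\varepsilon x|^{-\alpha}dx
=\varepsilon^{-\alpha}\rho_1(t/\varepsilon).
\end{equation}
The function $\rho_1$ is bounded, and Taylor's formula gives
$\rho_1(t)=|t|^{-\alpha}+O(|t|^{-\alpha-2})$ as $|t|\to\infty$.

Our couplings come from the following theorem.

\begin{theorem}[Strassen \cite{St}]\label{strassen}
Let $\mu_0,\mu_1$ be laws on a complete separable metric space and let $a,\eta>0$.
If $\mu_0(F)\le\mu_1\{y:\dist(y,F)\le a\}+\eta$ for all closed sets $F$, then some
coupling of $\mu_0$ and $\mu_1$ gives mass at most $\eta$ to
$\{(x,y):\dist(x,y)>a\}$.
\end{theorem}

\section{Almost sure approximation by Hermite processes}

Let $Y$ be a centered, measurable, stationary Gaussian process indexed by $\R$ or
$\Z$, with covariance $\rho$ and with spectral density $f$ on $\R$ or $[-\pi,\pi]$.
We assume:
\begin{itemize}
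\item[(H1)] $\rho(t)=|t|^{-\alpha}+O(|t|^{-1-\nu})$ as $|t|\to\infty$, for some $\nu>0$;
\item[(H2)] $f(x)\ge c|x|^{\alpha-1}(1+x^2)^{-k_0}$ a.e., for some $c>0$ and some
integer $k_0\ge0$.
\end{itemize}
Decreasing $\nu$, we may suppose that $\nu<\alpha$. In discrete time we put
$Y_s=Y_{\lceil s\rceil}$ for real $s$. In both cases let $K(s,t)=\E Y_sY_t$ and
\[
S_t=\int_0^t\wick{Y_s^q}\,ds .
\]
By (H1), and since $K(s+1,t+1)=K(s,t)$, the following integral converges
absolutely and equals the limit:
\begin{equation}\label{tau}
\tau:=\lim_{t\to\infty}\frac{\E S_t^2-\E Z_t^2}{t}
=q!\int_0^1\!\!\int_\R\big(K(s,t)^q-|s-t|^{-q\alpha}\big)\,dt\,ds .
\end{equation}

\begin{theorem}\label{upper}
Assume {\rm(H1)} and {\rm(H2)}. Let $r$ be a rate with
$\int_1^\infty r(t)^{-\kappa}dt<\infty$. Then, on an enlarged probability space,
there is a Hermite process $Z$ such that
\[
S_t-Z_t=O(r(t))\quad\text{almost surely as }t\to\infty .
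\]
\end{theorem}

\begin{theorem}\label{lower}
Assume {\rm(H1)} and $\tau\ne0$. Let $r$ be a rate with
$\int_1^\infty r(t)^{-\kappa}dt=\infty$. Then every Hermite process $Z$ defined on
the same probability space as $Y$ satisfies
\[
\limsup_{t\to\infty}\frac{|S_t-Z_t|}{r(t)}=\infty\quad\text{almost surely.}
\]
\end{theorem}

\begin{corollary}\label{fbm}
Let $1-\frac1{2q}<H<1$ and $\alpha=2-2H$, and let $r$ be a rate. A Hermite process
$Z$ with
\[
\sum_{k=1}^nH_q(B_k-B_{k-1})=(H(2H-1))^{q/2}Z_n+O(r(n))\quad\text{a.s.}
\]
exists on some enlarged space if and only if $\int_1^\infty r(t)^{-\kappa}dt<\infty$.
In particular, the error $n^{1/\kappa}(\log n)^{a}$ can be achieved exactly when
$a>1/\kappa$.
\end{corollary}

\begin{remark}
If $\tau\ne0$, then (\ref{tau}) shows that every coupling has
$\|S_t-Z_t\|_2\ge\big|\|S_t\|_2-\|Z_t\|_2\big|\ge ct^{1-h}$ for large $t$. Since
$1/\kappa<1-h$, the optimal almost sure error is smaller, by a power of $t$, than
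any possible error in $L^2$.
\end{remark}

The theorems follow from four lemmas. Consider a centered Gaussian process on
$(0,\infty)$ whose covariance $K$ is bounded, and continuous on each square
$(i-1,i]\times(j-1,j]$. We call it \emph{admissible with constant $A$} if:
\begin{itemize}
\item[(A1)] $|K(s,t)|\le A|s-t|^{-\alpha}$ for all $s,t$, and
$\big|K(s,t)-|s-t|^{-\alpha}\big|\le A|s-t|^{-1-\nu}$ for $|s-t|\ge1$;
\item[(A2)] there are functions $\psi_Q$, indexed by the dyadic intervals and
continuous on each $(i-1,i]$, with
$0\le\psi_Q\le|Q|^{-\alpha/2}\mathbf 1_Q$ and $\int\psi_Q^q\ge|Q|^h/A$, such that
$K(s,t)-\sum_Q\psi_Q(s)\psi_Q(t)$ is positive semidefinite whenever the sum runs
over a finite family.
\end{itemize}
The constant $A$ does not control $K(s,s)$. This will allow us to let
$\varepsilon\to0$ in $Y^\varepsilon$.

\begin{lemma}\label{adm}
Assumption {\rm(H1)} implies {\rm(A1)}, and {\rm(H2)} implies {\rm(A2)}. The processes
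$Y^\varepsilon$, $0<\varepsilon\le1$, are admissible with a common constant.
\end{lemma}

The next lemma is the main step. For a power of two $\Lambda$, let
$D_0=(0,\Lambda]$ and $D_m=(2^{m-1}\Lambda,2^m\Lambda]$ for $m\ge1$.

\begin{lemma}\label{comp}
There is a power of two $M=M(q,\alpha,\nu)$ with the following property. Let
$\ell_0\le\dots\le\ell_n$ be powers of two and $\delta>0$ a number such that
\[
M\le\ell_m\le|D_m|,\qquad\sum_{m=0}^n|D_m|\,\ell_m^{1-4h}\le\delta^2\le1 .
\]
Put $\G=M\Z\cap(0,2^n\Lambda]$, and give $\R^\G$ the norm
$\|x\|_*=\max_m\max_{t\in\G\cap D_m}\ell_m^{h-1}|x_t|$. Let $S^{(0)},S^{(1)}$ be the
integrals of the $q$th Wick powers of two admissible processes with constant $A$,
restricted to $\G$. Then every bounded Lipschitz function $g$ on
$(\R^\G,\|\cdot\|_*)$ satisfies
\begin{equation}\label{main}
\big|\E g(S^{(1)})-\E g(S^{(0)})\big|\le C\big(\Lip(g)+\delta\|g\|_\infty\big),
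\end{equation}
where $C$ depends only on $q,\alpha,\nu,A$.
\end{lemma}

\begin{lemma}\label{glue}
Let $\mu_0,\mu_1$ be laws on a Polish space and let $\sim$ be a Borel equivalence
relation. Suppose that for every $\eta>0$ some coupling gives mass at most $\eta$
to $\{(x,y):x\not\sim y\}$. Then some coupling gives it mass zero.
\end{lemma}

For the lower bound we need a statistic that detects $\tau$. The quadratic
variation does not suffice, because it has long-memory fluctuations of its own
(Tudor and Viens \cite{TV}). We cancel them by Richardson extrapolation. Define
$\omega_0,\dots,\omega_q$ by
$\Pi(z)=\prod_{j=1}^q(z-2^{-j\alpha})=\sum_{i=0}^q\omega_iz^i$. For a dyadic
interval $I$ with $|I|\ge2^q$, put $\beta_I=|I|^{1-2h}$ and
\[
\Phi_I(x)=\sum_{i=0}^q\omega_i2^{-i}
\sum_{\substack{Q\subset I\text{ dyadic}\\|Q|=2^{-i}|I|}}|Q|^{-2h}x(Q)^2 .
\]

\begin{lemma}\label{test}
Assume {\rm(H1)}. As $|I|\to\infty$,
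\begin{equation}\label{mean}
\E\Phi_I(S)-\E\Phi_I(Z)=\beta_I\big(\tau\,\Pi(2^{2h-1})+o(1)\big),
\qquad\text{and}\quad\Pi(2^{2h-1})>0 .
\end{equation}
For $x=S$ and for $x=Z$ we have $\Var\Phi_I(x)\le C$. Moreover, if
$d=\dist(I,J)\ge L=\max(|I|,|J|)$, then
\begin{equation}\label{cov}
|\Cov(\Phi_I(x),\Phi_J(x))|\le C\beta_I\beta_Jd^{-2\alpha}+C(L/d)^{1+\alpha}.
\end{equation}
\end{lemma}

We shall use two elementary facts. First, (A1), hypercontractivity and
Kolmogorov's chaining give $\|\sup_{s\le v\le t}|S_v-S_s|\|_p\le C_p(t-s)^h$ for all
$p$, and likewise for $Z$. By the Borel--Cantelli lemma, for $x=S$ or $Z$ and all
$a,\eta>0$,
\begin{equation}\label{osc}
x_t=O(t^{h+\eta}),\qquad\sup_{0\le v\le a}|x_{t+v}-x_t|=O(t^\eta)\quad\text{a.s.}
\end{equation}
Second, $\int_1^\infty r^{-\kappa}$ converges if and only if
$\sum_j2^jr(2^j)^{-\kappa}$ does. In the convergent case $r(t)\ge ct^{1/\kappa}$. In
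the divergent case the integral still diverges for the rate
$\max(r(t),t^{1/\kappa})$. So in both cases \emph{we may assume that
$r(t)\ge ct^{1/\kappa}$}.

\begin{proof}[Proof of Theorem \ref{upper}]
Let $\ell_m$ be the largest power of two with $\ell_m\le|D_m|$ and
$\ell_m^{1-h}\le r(|D_m|)$. For large $\Lambda$ we have
$M\le\ell_0\le\ell_1\le\cdots$, and
\[
\delta^2:=\sum_{m\ge0}|D_m|\ell_m^{1-4h}
\le8\sum_{m\ge0}\big(|D_m|^{2-4h}+|D_m|\,r(|D_m|)^{-\kappa}\big)
\xrightarrow[\Lambda\to\infty]{}0 .
\]
Apply Lemma \ref{comp} to $Y$ and $Y^\varepsilon$, and let $\varepsilon\to0$. By Lemma
\ref{adm}, (\ref{main}) holds for $S$ and $Z$, with $C$ independent of $n$ and
$\Lambda$. For a closed set $F\subset\R^\G$, the choice
$g=(1-\delta\dist(\cdot,F))_+$ gives
\[
P(S\in F)\le P(\dist(Z,F)\le1/\delta)+2C\delta .
\]
Theorem \ref{strassen} yields a coupling on $\G$ with
$P(\|S-Z\|_*>1/\delta)\le2C\delta$. Using conditional laws, extend it to a coupling
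of the two laws on $C[0,\infty)$. The set of such couplings is weakly compact, and
the constraints are closed. Letting $n\to\infty$ along a subsequence, we obtain a
coupling under which, with probability at least $1-2C\delta$,
\[
|S_t-Z_t|\le\ell_m^{1-h}/\delta\le r(t)/\delta
\qquad\text{for all }m\ge1,\ t\in M\Z\cap D_m .
\]
By (\ref{osc}), $S_t-Z_t=O(r(t))$ almost surely on this event. Now $\delta$ is
arbitrarily small, and $x_t-y_t=O(r(t))$ defines a Borel equivalence relation on
$C[0,\infty)$. Lemma \ref{glue} gives a coupling in which it holds almost surely.
Finally, sample $Z$ from its conditional law given $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We have $\sum_m4^mr(2\cdot4^m)^{-\kappa}=\infty$. Choose $d_m\in(0,1]$ with
$d_m=o(4^mr(2\cdot4^m)^{-\kappa})$ and $\sum d_m=\infty$. We discard the indices with
$d_m<m^{-2}$ and finitely many small indices, which preserves the divergence. Let
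$\ell_m$ be the least power of two with $4^m\ell_m^{1-4h}\le d_m$. Put
$\beta_m=\ell_m^{1-2h}$, $N_m=4^m/\ell_m$ and $\gamma=1-1/(4h-1)>0$. Then
\[
\frac{d_m}8\le N_m\beta_m^2\le1,\qquad
4^{(1-\gamma)m}\le\ell_m\le2m^24^{(1-\gamma)m},\qquad
\eta_m:=\frac{r(2\cdot4^m)}{\ell_m^{1-h}}\to0 .
\]
Let $\mathcal I_m$ be the partition of $(4^m,2\cdot4^m]$ into $N_m$ intervals of
length $\ell_m$, and set
\[
T_n(x)=\sum_{m\le n}\beta_m\sum_{I\in\mathcal I_m}\Phi_I(x),\qquad
\Sigma_n=\sum_{m\le n}N_m\beta_m^2\longrightarrow\infty .
\]
We bound $\Var T_n(x)$ for $x=S$ or $Z$ by Lemma \ref{test}. The pairs of intervals
within $\mathcal I_m$ contribute at most
$C\beta_m^2(N_m+N_m^2\beta_m^2)\le CN_m\beta_m^2$. Now let $m<k$. Intervals of
$\mathcal I_m$ and $\mathcal I_k$ have $d\ge4^k/2$ and $L/d\le Ck^24^{-\gamma k}$, and
$N_m\beta_mN_k\beta_k\le\sqrt{N_mN_k}\le4^{\gamma k}$. These pairs therefore contribute
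at most $C(4^{-2\alpha k}+k^44^{-\alpha\gamma k})$, which is summable over $m<k$.
Hence $\Var T_n(x)\le C(1+\Sigma_n)$. With (\ref{mean}) we get, for any coupling,
\begin{equation}\label{sep}
\frac{T_n(S)-T_n(Z)}{\Sigma_n}\longrightarrow\tau\,\Pi(2^{2h-1})\ne0\quad\text{in }L^2 .
\end{equation}

Let $\xi=\sup_{t\ge1}|S_t-Z_t|/r(t)$. Factoring the differences of squares gives,
for $I\in\mathcal I_m$,
\[
|\Phi_I(S)-\Phi_I(Z)|\le\xi\,\eta_m\beta_m\,\Xi_I,\qquad
\Xi_I=C\sum_Q|Q|^{-h}\big(|S(Q)|+|Z(Q)|\big),
\]
where $Q$ runs over the intervals that occur in $\Phi_I$. Since $\E\Xi_I\le C$ and
$\eta_m\to0$, the variable
$\Sigma_n^{-1}\sum_{m\le n}\eta_m\beta_m^2\sum_{I\in\mathcal I_m}\Xi_I$ tends to $0$ in
$L^1$. So the left side of (\ref{sep}) tends to $0$ in probability on the event
$\{\xi<\infty\}$. This event is therefore null.
\end{proof}

\begin{proof}[Proof of Corollary \ref{fbm}]
Take $Y_k=(B_k-B_{k-1})/\sqrt{H(2H-1)}$. On each unit square, $K$ is the average of
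$|s-t|^{-\alpha}$ over that square. This gives (H1), and it gives $\tau<0$ by
(\ref{tau}) and Jensen's inequality. The spectral density is a constant multiple
of $(1-\cos x)\sum_{j\in\Z}|x+2\pi j|^{\alpha-3}$, so (H2) holds. By (\ref{osc}), it
does not matter whether the error is measured at integer times or at all times.
\end{proof}

\begin{proof}[Proof of Lemma \ref{adm}]
Condition (A1) follows from (H1). In discrete time, rounding $s$ and $t$ costs
$O(|s-t|^{-1-\alpha})$, and $\nu<\alpha$.

For (A2), fix $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$ and $\psi=1$ on
$[\frac14,\frac34]$. Put $\psi_Q(s)=|Q|^{-\alpha/2}\psi((s-\inf Q)/|Q|)$, with
$\lceil s\rceil-\frac12$ in place of $s$ in discrete time. Let $\phi=\sum c_Q\psi_Q$ be
a finite sum, let $\phi_\ell$ be its part with $|Q|=\ell$, and let
$e_\ell=\sum_{|Q|=\ell}c_Q^2$. The intervals of a given length are disjoint.
Plancherel's identity, applied to $\phi_\ell$ and its derivatives (in discrete
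time, its first differences), gives
\[
\int|\widehat\phi_\ell(x)|^2(1+\ell^2x^2)(1+x^2)^{k_0}dx\le C\ell^{1-\alpha}e_\ell .
\]
Summing over powers of two,
$\sum_\ell\ell^{1-\alpha}/(1+\ell^2x^2)\le C|x|^{\alpha-1}$. The Cauchy--Schwarz
inequality in $\ell$ and (H2) then give $\int|\widehat\phi|^2/f\le C\sum c_Q^2$. By
Fourier inversion and the Cauchy--Schwarz inequality in $x$, for all finite
families $(a_i,t_i)$,
\[
\Big(\sum_ia_i\phi(t_i)\Big)^2\le C\sum_Qc_Q^2\;\Var\sum_ia_iY_{t_i}.
\]
The supremum over $\sum c_Q^2=1$ shows that
$CK-\sum_Q\psi_Q\otimes\psi_Q$ is positive semidefinite. Multiplying the $\psi_Q$ by
a small constant proves (A2).

For $Y^\varepsilon$ with $\varepsilon\le1$, (A1) holds uniformly by (\ref{rhoeps}), and
(H2) holds uniformly because $f_\varepsilon\ge f_1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{comp}]
By mollification we may assume that $g$ is smooth with bounded derivatives. All
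intervals below are dyadic and contained in $(0,2^n\Lambda]$. The hypothesis on the
$\ell_m$ implies
\begin{equation}\label{cube}
\ell_m\ge|D_m|^{1/3}\ge2^{(m-1)/3}.
\end{equation}

\emph{Step 1: interpolation.} Let $K_0,K_1$ be the two covariances and put
$\dot K=K_1-K_0$. For $u\in[0,1]$, let $Y$ have covariance $K=(1-u)K_0+uK_1$, and let
$S$ be the integral of its $q$th Wick power. One of the two weights is at least
$1/2$, so $Y$ is admissible with constant $2^{q/2}A$. Set
\[
a_{IJ}=\frac{q^2}2\int_I\int_J\dot K(s,t)\,\wick{Y_s^{q-1}}\;\wick{Y_t^{q-1}}\,ds\,dt .
\]
For $|I|=M$, let $\mathbf e_I\in\R^\G$ be the indicator of $\{t\ge\sup I\}$, so that
$S=\sum_{|I|=M}S(I)\mathbf e_I$ on $\G$. Then
\begin{equation}\label{interp}
\E g(S^{(1)})-\E g(S^{(0)})=\int_0^1\mathcal A(u)\,du,\qquad
\mathcal A(u)=\sum_{|I|=|J|=M}\E\big[a_{IJ}\,g''(S)(\mathbf e_I,\mathbf e_J)\big].
\end{equation}
Indeed, when the integrals are replaced by Riemann sums, this is the formula
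$\frac d{du}\E F(u,Y)=\E\partial_uF+\frac12\sum_{s,t}\dot K(s,t)\E\partial_s\partial_tF$
for Gaussian vectors. The terms that contain $g'$ cancel by (\ref{heat}). The
Riemann sums converge in $L^2$, which gives (\ref{interp}). We now fix $u$ and bound
$\mathcal A=\mathcal A(u)$.

\smallskip
\emph{Step 2: moment bounds.} By (A2) we can realize $Y$ on $(0,2^n\Lambda]$ as
\[
Y=Y'+\sum_Q\zeta_Q\psi_Q,
\]
where the $\zeta_Q$ are independent standard normal variables, independent of the
Gaussian process $Y'$. Write $\partial_Q=\partial/\partial\zeta_Q$. Its adjoint is
$\partial_Q^*=\zeta_Q-\partial_Q$. By (\ref{heat}),
$\partial_Q\wick{Y_s^k}=k\psi_Q(s)\,\wick{Y_s^{k-1}}$.

Let $F$ be a real random variable, or a random path with the supremum norm
$|\cdot|_\infty$. We write $F=\OO(x)$ if the following holds for all $p,k$ and all
$M\ge M_0(p,k,q)$: the variable $F$ and each of its partial derivatives in $\zeta$ of
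order at most $k$ have $L^p$ norm at most $Cx$, with
$C=C(p,k,M,q,\alpha,\nu,A)$. This notation is stable under products and under
$\partial_Q$ and $\partial_Q^*$. We shall need only finitely many pairs $(p,k)$,
determined by $q,\alpha,\nu$, and we fix $M$ accordingly.

A derivative of order $k\le q$ of $S_t-S_s$ is a constant multiple of
$\int_s^t\psi_{Q_1}\cdots\psi_{Q_k}\wick{Y^{q-k}}$. The integrand vanishes outside an
interval of length $l\le\min(t-s,|Q_1|,\dots,|Q_k|)$, and the product of the $\psi$'s
is at most $l^{-k\alpha/2}$. By (A1), the second moment is at most
$Cl^{-k\alpha}l^{2-(q-k)\alpha}=Cl^{2h}$. Hypercontractivity and chaining give
\begin{equation}\label{B1}
S(I)=\OO(|I|^h),\qquad\partial_QS=\OO(|Q|^h)\ \text{ as a path.}
\end{equation}
We also claim that
\begin{equation}\label{B2}
a_{IJ}=\OO(w_{IJ}),\qquad\text{where }
w_{IJ}=\sum_{i\in I\cap\Z}\ \sum_{j\in J\cap\Z}(1+|i-j|)^{-1-\nu}.
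\end{equation}
It suffices to treat $I=(i-1,i]$ and $J=(j-1,j]$. Put
$\varrho(s,t)=\max(1,|s-t|^{-\alpha})$. Then $|K|\le C\varrho$ everywhere, and
$|\dot K|\le Cw_{IJ}\varrho$ on $I\times J$. Differentiation lowers the Wick powers and
inserts factors $\psi_Q\le1$. By Wick's formula, the second moment of $a_{IJ}$, or
of one of its derivatives, is at most $Cw_{IJ}^2$ times a finite sum of integrals
over $(I\times J)^2$ of products of factors $\varrho$. Each factor involves two
different variables, and each variable occurs in at most $q$ factors. Since
$q\alpha<1$, Finner's inequality bounds these integrals by a constant. This proves
(\ref{B2}). For intervals of a common length $\ell$,
\begin{equation}\label{w}
w_{II}\le C\ell,\qquad\sum_{J\ne I}w_{IJ}\le C\ell^{1-\nu}.
\end{equation}

\emph{Step 3: the vector fields.} For $|I|=\ell\ge M$, let $\mathcal C(I)$ be the
partition of $I$ into $M$ intervals of equal length. Define
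\[
\Gamma_I=\sum_{Q\in\mathcal C(I)}(\partial_QS(I))^2,\qquad
V_I=\sum_{Q\in\mathcal C(I)}\frac{\partial_QS(I)}{\Gamma_I}\,\partial_Q .
\]
Condition on everything except $(\zeta_Q)_{Q\in\mathcal C(I)}$. Then
$\partial_QS(I)=q\int\psi_Q\wick{Y^{q-1}}$ is a polynomial of degree $q-1$ in
$\zeta_Q$ alone, with leading coefficient $q\int\psi_Q^q\ge c\ell^h$. If its modulus
is at most $x\ell^h$, then $\zeta_Q$ lies within $Cx^{1/(q-1)}$ of one of its complex
roots. By conditional independence,
\[
P(\Gamma_I\le x^2\ell^{2h})\le Cx^{M/(q-1)}\qquad(x>0).
\]
With (\ref{B1}), this shows that the coefficients of $V_I$ are $\OO(\ell^{-h})$.
Replacing $\Gamma_I$ by $\Gamma_I+\eta$ and letting $\eta\to0$ shows that they lie in
the corresponding Gaussian Sobolev spaces. This justifies the integrations by parts
below.

For a field $V=\sum v_Q\partial_Q$ put $V^*F=\sum\partial_Q^*(v_QF)$, so that
$\E[F\,VF']=\E[F'\,V^*F]$. If $F=\OO(x)$, then $V_I^*F=\OO(x\ell^{-h})$. The essential
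property of $V_I$ is that $V_IS(I)=1$, whence
\begin{equation}\label{unit}
V_IS_t=0\quad(t\le\inf I),\qquad V_IS_t=1\quad(t\ge\sup I).
\end{equation}
If $|I|=M$, this says that $V_IS=\mathbf e_I$ on $\G$. Writing $G=g(S)$, we get
\[
\mathcal A=\sum_{|I|=|J|=M}\E[a_{IJ}V_IV_JG].
\]
The coefficients of $V_I$ depend only on the restriction of $Y$ to $I$, and so they
do not depend on $\zeta_Q$ if $Q\cap I=\emptyset$. In particular, $V_I^*$ and $V_J^*$
commute when $I\cap J=\emptyset$. We shall also use the following consequence of
integration by parts.
\begin{itemize}
\item[(O)] If $F=\sum_{Q\subset P}\partial_Q^*F_Q$ for some interval $P$, and $F'$
depends on no $\zeta_Q$ with $Q\subset P$, then $\E FF'=0$.
\end{itemize}

\emph{Step 4: moving up the tree.} Call an interval $I$ \emph{small} if
$I\subset D_m$ and $M\le|I|\le\ell_m$ for some $m$. Call a square $I\times J$, with
$|I|=|J|$, small if both sides are small. A small square is \emph{maximal} if
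$\hat I\times\hat J$ is not small. Since $(\ell_m)$ is nondecreasing, a square whose
leftmost side lies in $D_m$ is maximal exactly when its sides have length $\ell_m$.
All squares of side $M$ are small, and $a_{IJ}$ is additive in $I\times J$.
Telescoping gives
\begin{equation}\label{tele}
\mathcal A=\sum_{\text{maximal}}\E[a_{IJ}V_IV_JG]
+\sum_{\text{small, not maximal}}\E\big[a_{IJ}(V_IV_J-V_{\hat I}V_{\hat J})G\big].
\end{equation}
For the second sum we use the identity
\[
V_IV_J-V_{\hat I}V_{\hat J}
=V_I(V_J-V_{\hat J})+V_{\hat J}(V_I-V_{\hat I})+[V_I-V_{\hat I},V_{\hat J}].
\]
After one integration by parts, the term indexed by $I\times J$ becomes
$\E[U_{IJ}G]=\E[g'(S)\,U_{IJ}S]$, where $U_{IJ}$ is the vector field
\[
U_{IJ}=(V_I^*a_{IJ})(V_J-V_{\hat J})+(V_{\hat J}^*a_{IJ})(V_I-V_{\hat I})
+a_{IJ}[V_I-V_{\hat I},V_{\hat J}].
\]
Let $\ell=|I|$. This field has at most $4M$ nonzero coefficients. They are indexed by
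intervals $Q\subset\hat I\cup\hat J$, and each is $\OO(w_{IJ}\ell^{-2h})$.

If $t$ is interior to neither $\hat I$ nor $\hat J$, then (\ref{unit}) shows that
$V_IS_t=V_{\hat I}S_t$ and $V_JS_t=V_{\hat J}S_t$, and that these are constants. All
three terms of $U_{IJ}$ then annihilate $S_t$. Together with (\ref{B1}), this gives
\begin{equation}\label{local}
U_{IJ}S=\OO(w_{IJ}\ell^{-h}),\qquad
U_{IJ}S_t=0\ \text{ unless $t$ is interior to $\hat I$ or $\hat J$}.
\end{equation}

\emph{Step 5: the maximal squares.} The first sum in (\ref{tele}) equals
$\E[G\sum e_{IJ}]$, where $e_{IJ}=V_J^*V_I^*a_{IJ}=\OO(w_{IJ}|I|^{-2h})$. The variable
$e_{IJ}$ depends on no $\zeta_Q$ with $Q$ disjoint from $I\cup J$. The diagonal terms
correspond to disjoint intervals, so they are orthogonal by (O). By (\ref{w}),
\[
\Big\|\sum e_{II}\Big\|_2^2\le C\sum_m\frac{|D_m|}{\ell_m}\,\ell_m^{2-4h}\le C\delta^2 .
\]
If $I\ne J$, then $e_{IJ}=e_{JI}$, and (O) applies to it with $P=I$ and with $P=J$.
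So, among the off-diagonal maximal squares whose leftmost side lies in a given
$D_m$, different unordered pairs give orthogonal terms. By (\ref{w}), the sum of
these terms has squared $L^2$ norm at most
$C|D_m|\ell_m^{1-4h-2\nu}\le C\delta^2\ell_m^{-2\nu}$. By (\ref{cube}),
$\sum_m\ell_m^{-\nu}\le C$. Thus the first sum in (\ref{tele}) is at most
$C\delta\|g\|_\infty$ in modulus.

\smallskip
\emph{Step 6: the other off-diagonal squares.} They contribute $\E[g'(S)v]$, where
$v$ is the sum of their paths $U_{IJ}S$. For a small interval $P$, let $F_P$ be the
sum of $|U_{IJ}S|_\infty$ over those squares that have $\hat I=P$ or $\hat J=P$. By
(\ref{local}) and (\ref{w}),
\[
|v_t|\le\sum_{P\ni t}F_P,\qquad\|F_P\|_p\le C|P|^{1-h-\nu}.
\]
Take $p=6/\nu$. There are at most $|D_m|$ intervals $P\subset D_m$ of each length,
and $\nu<1-h$. Summing over powers of two $\ell$ and using (\ref{cube}),
\[
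\E\|v\|_*\le C\sum_m\ell_m^{h-1}\sum_{\ell\le\ell_m}|D_m|^{1/p}\ell^{1-h-\nu}
\le C\sum_m|D_m|^{1/p-\nu/3}\le C .
\]
So these squares contribute at most $C\Lip(g)$.

\smallskip
\emph{Step 7: the other diagonal squares.} A union bound would lose a power of
$|D_m|$ here, so we truncate. Let $I\subset D_m$ have length $\ell=2^{-j}\ell_m$ with
$j\ge1$; we call $j$ its depth. Put
\[
\Theta_I=\ell^{h-1}|U_{II}S|_\infty,\qquad
\chi_I=\min\big\{1,\,(2-2^{-j(1-h)/2}\Theta_I)_+\big\}.
\]
By (\ref{local}), $\Theta_I$ and its first derivatives have bounded $L^p$ norms, and
\begin{equation}\label{split}
\E[U_{II}G]=\E[g'(S)\,\chi_IU_{II}S]+\E[G\,e_I],\qquad e_I=U_{II}^*(1-\chi_I).
\end{equation}
By construction, $|\chi_IU_{II}S|_\infty\le2\cdot2^{-j(1-h)/2}\ell_m^{1-h}$. At each
point $t$, at most two intervals of each depth give a nonzero path. Therefore
$\|\sum_I\chi_IU_{II}S\|_*\le C$ almost surely, and the first terms in (\ref{split})
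contribute at most $C\Lip(g)$.

Next, $\|e_I\|_4\le C\ell^{1-2h}$, and $e_I$ vanishes on the event
$\{\Theta_I<2^{j(1-h)/2}\}$. By Markov's inequality with $p=16/(1-h)$, the complement
of this event has probability at most $C2^{-8j}$. Hence
$\|e_I\|_2\le C2^{-2j}\ell^{1-2h}$. The variable $e_I$ is a sum of terms
$\partial_Q^*F_Q$ with $Q\subset\hat I$, and it depends on no $\zeta_Q$ with $Q$ disjoint
from $\hat I$. Intervals of the same depth have equal or disjoint parents, so (O)
gives
\[
\Big\|\sum_{I\text{ of depth }j}e_I\Big\|_2^2
\le C2^{-4j}\sum_m|D_m|(2^{-j}\ell_m)^{1-4h}\le C2^{-j}\delta^2 .
\]
Summing the square roots over $j$, the second terms in (\ref{split}) contribute at
most $C\delta\|g\|_\infty$.

Steps 5--7 give $|\mathcal A(u)|\le C(\Lip(g)+\delta\|g\|_\infty)$ uniformly in $u$, and
(\ref{main}) follows from (\ref{interp}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{glue}]
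We use the alternating paths of matching theory. A \emph{partial coupling} is a
measure $\sigma$ carried by $\{x\sim y\}$ whose marginals satisfy $\sigma_0\le\mu_0$ and
$\sigma_1\le\mu_1$. It suffices to show that, for each $\eta>0$, every partial coupling
can be increased to one of mass at least $1-\eta$. The increasing limit of successive
extensions with $\eta\to0$ is then the required coupling.

Let $\mu_0(dx)R(x,dy)$ be a coupling that gives mass at most $\eta$ to
$\{x\not\sim y\}$. Let $R'$ be a sub-Markov kernel with
$\mu_1(dy)R'(y,dx)=\sigma(dx,dy)$. Start a chain from the measure $\mu_0-\sigma_0$, and
apply $R$ and $R'$ alternately until $R'$ kills it. Since $\sigma_0=\mu_0RR'$, the sum
$\sum_{k<n}(\mu_0-\sigma_0)(RR')^k$ telescopes and is at most $\mu_0$.

Three facts follow. Almost every trajectory is finite. The distribution of the last
point is at most $(1-R'1)\mu_1=\mu_1-\sigma_1$. The trajectories with an $R$-step between
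inequivalent points have mass at most $\eta$. On almost all the other trajectories, the
first and last points are equivalent by transitivity. Add their joint distribution to
$\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{test}]
For a dyadic interval $Q$, (\ref{tau}) gives $\E S(Q)^2-\E Z(Q)^2=(\tau+o(1))|Q|$. This
proves (\ref{mean}), and $\Pi(2^{2h-1})>0$ because the roots of $\Pi$ are less than $1$.

We prove the other bounds for any process that satisfies (A1), with constants
depending only on $q,\alpha,\nu,A$. They then hold for $S$ and, letting
$\varepsilon\to0$ in $Z^\varepsilon$, for $Z$. The bound on the variance follows from
hypercontractivity. Let
\[
W_I=\sum_i\omega_i2^{-i}\sum_{Q\subset I,\,|Q|=2^{-i}|I|}|Q|^{-2h}\mathbf 1_{Q\times Q},
\qquad\text{so that }|W_I|\le C|I|^{-2h}.
\]
By (\ref{product}),
\[
\Phi_I-\E\Phi_I=\sum_{j=1}^q(q-j)!\binom qj^2\iint\wick{Y_s^jY_t^j}\,\mu_{I,j}(ds,dt),
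\qquad\mu_{I,j}=W_IK^{q-j}ds\,dt .
\]
The total variation of $\mu_{I,j}$ is at most $C|I|^{j\alpha}$. By scaling,
$\iint W_I(s,t)|s-t|^{-(q-j)\alpha}ds\,dt$ is a constant multiple of
$|I|^{j\alpha}\Pi(2^{-j\alpha})$, which is zero. By (A1),
$\iint_{I^2}\big|K^{q-j}-|s-t|^{-(q-j)\alpha}\big|\le C|I|$. So the total mass of
$\mu_{I,j}$ is $O(\beta_I)$.

For $s\in I$ and $s'\in J$, (A1) gives $K(s,s')=d^{-\alpha}(1+O((L/d)^{1-\alpha}))$.
Hence, for $s,t\in I$ and $s',t'\in J$,
\[
\E\big[\wick{Y_s^jY_t^j}\;\wick{Y_{s'}^jY_{t'}^j}\big]
=(2j)!\,d^{-2j\alpha}\big(1+O((L/d)^{1-\alpha})\big).
\]
Integrate this against $\mu_{I,j}\otimes\mu_{J,j}$. The constant term gives
$O(\beta_I\beta_Jd^{-2j\alpha})$, and the remainder gives $O((L/d)^{2j\alpha+1-\alpha})$.
Terms with different $j$ are orthogonal, so (\ref{cov}) follows.
\end{proof}

\section{Application to LSE for fractional Ornstein--Uhlenbeck processes}

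In this section $X$ solves (\ref{OU}) with $\theta>0$ and $3/4<H<1$. We take $q=2$ and
$\alpha=2-2H$. Then $Z$ is a Rosenblatt process, and
\[
h=2H-1,\qquad\kappa=\frac{8H-5}{2-2H}.
\]
Extend $B$ to the real line. Then $X_t=\bar X_t-e^{-\theta t}\bar X_0$, where
$\bar X_t=\int_{-\infty}^te^{-\theta(t-s)}dB_s$ is stationary with variance
$\lambda=\theta^{-2H}H\Gamma(2H)$ (see \cite{HN}). Put
\[
c_0=\frac{H(2H-1)}{\theta^2},\qquad b=\frac{c_0}{\lambda}=\frac{\theta^{2H-2}}{\Gamma(2H-1)} .
\]
The covariance of $dB$ is $H(2H-1)|s-t|^{-\alpha}$. It follows that
$Y=\bar X/\sqrt{c_0}$ has the covariance $\rho=\rho_{1/\theta}$ of (\ref{rhoeps}). In
particular $Y$ satisfies (H1) and (H2).

\subsection{Continuous case}

The LSE of \cite{HN} is
\[
\widehat\theta_t=\theta-\frac{\int_0^tX_s\,\delta B_s}{\int_0^tX_s^2\,ds},
\]
where the numerator is a divergence integral. That integral cannot be computed from
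the path without knowing $\theta$, so we also consider the moment estimator of
\cite{HN},
\[
\bar\theta_t=\Big(\frac1{H\Gamma(2H)\,t}\int_0^tX_s^2\,ds\Big)^{-1/(2H)}.
\]

\begin{theorem}\label{cont}
Let $\theta>0$ and $3/4<H<1$, and let $r$ be a rate. If
$\int_1^\infty r(t)^{-\kappa}dt<\infty$, then on an enlarged probability space there is
a Rosenblatt process $Z$ such that, almost surely,
\begin{equation}\label{lse}
\widehat\theta_t=\frac{\theta}{1+bZ_t/t}+O\Big(\frac{r(t)}t\Big),\qquad
\bar\theta_t=\frac{\theta}{(1+bZ_t/t)^{1/(2H)}}+O\Big(\frac{r(t)}t\Big).
\end{equation}
If the integral diverges, then each of these two relations has probability zero, for
every coupling of $X$ with a Rosenblatt process.
\end{theorem}

\begin{proof}
We first check that $\tau\ne0$. By (\ref{rhoeps}) and Jensen's inequality,
\[
\rho(t)^2<\frac12\int_\R e^{-|x|}\,|t-x/\theta|^{-2\alpha}dx .
\]
For each $y$, the function $t\mapsto|t-y|^{-2\alpha}-|t|^{-2\alpha}$ has integral zero and
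$L^1$ norm $C|y|^{1-2\alpha}$. By Fubini's theorem and (\ref{tau}), $\tau<0$.

Almost surely $\bar X_t^2=O(\log t)$, and
$\int_0^t(X_s^2-\bar X_s^2)ds$ is bounded both almost surely and in $L^1$. Thus
\[
R_t:=\frac1{\lambda t}\int_0^tX_s^2\,ds=1+\frac{bS_t}t+O\Big(\frac1t\Big),
\qquad\bar\theta_t=\theta R_t^{-1/(2H)} .
\]
The divergence integral is centered, and it differs from the Young integral
$\int_0^tX_s\,dB_s=\frac12X_t^2+\theta\int_0^tX_s^2ds$ by a deterministic term \cite{HN}.
So it equals $\frac12X_t^2+\theta\lambda t(R_t-1)+O(1)$. Since $R_t\to1$ by (\ref{osc}),
\[
\widehat\theta_t=\frac\theta{R_t}+O\Big(\frac{\log t}t\Big)\quad\text{a.s.}
\]
The maps $x\mapsto\theta/(1+bx)$ and $x\mapsto\theta(1+bx)^{-1/(2H)}$ are bi-Lipschitz near
$0$, and $S_t/t$ and $Z_t/t$ tend to $0$. As we may assume $r(t)\ge ct^{1/\kappa}$, each
relation in (\ref{lse}) is almost surely equivalent to $S_t-Z_t=O(r(t))$. Theorems
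\ref{upper} and \ref{lower} complete the proof.
\end{proof}

\begin{remark}
Expanding the ratio in (\ref{lse}) replaces $t(\theta-\widehat\theta_t)$ by
$\theta bZ_t$, with an extra error $O(Z_t^2/t)=O(t^{2h-1+\eta})$. We have $2h-1<1/\kappa$
exactly when $H<13/16$. So for $3/4<H<13/16$, the same integral test decides whether
$t(\theta-\widehat\theta_t)=\theta bZ_t+O(r(t))$ can be achieved. For larger $H$ the
quadratic term is at least of the critical order, which is why (\ref{lse}) keeps the
random denominator.
\end{remark}

\subsection{Discrete case}

Suppose that $X$ is observed at the times $k\Delta$, with a fixed step $\Delta>0$. By the
ergodic theorem, the discrete LSE studied in \cite{CE} for shrinking steps then converges
to $\E(\bar X_\Delta-\bar X_0)^2/(2\lambda\Delta)$. This limit is of order $\Delta^{2H-1}$
for small $\Delta$, so that estimator is not consistent. We use instead the estimator of
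\cite{HS},
\[
\check\theta_n=\Big(\frac1{H\Gamma(2H)\,n}\sum_{k=1}^nX_{k\Delta}^2\Big)^{-1/(2H)} .
\]

\begin{theorem}\label{disc}
Let $\theta>0$, $3/4<H<1$ and $\Delta>0$, and let $r$ be a rate. If
$\int_1^\infty r(t)^{-\kappa}dt<\infty$, then on an enlarged probability space there is a
Rosenblatt process $Z$ such that, almost surely,
\begin{equation}\label{dlse}
\check\theta_n=\frac{\theta}{(1+b\Delta^{2H-2}Z_n/n)^{1/(2H)}}+O\Big(\frac{r(n)}n\Big).
\end{equation}
Moreover, there is $\Delta_0=\Delta_0(\theta,H)>0$ such that, if $\Delta<\Delta_0$ and the
integral diverges, then {\rm(\ref{dlse})} has probability zero for every coupling.
\end{theorem}

\begin{proof}
The sequence $\Delta^{\alpha/2}Y_{k\Delta}$ has covariance
$\Delta^\alpha\rho(k\Delta)=|k|^{-\alpha}+O(|k|^{-\alpha-2})$. Its spectral density is at
least $\Delta^{\alpha-1}f_{1/\theta}(x/\Delta)$ on $[-\pi,\pi]$. So it satisfies (H1) and
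(H2). If $S$ now denotes the process attached to this sequence, then
\[
\frac1{\lambda n}\sum_{k=1}^nX_{k\Delta}^2
=1+b\Delta^{-\alpha}\frac{S_n}n+O\Big(\frac1n\Big)\quad\text{a.s.}
\]
As in the previous proof, and using (\ref{osc}) between integers, (\ref{dlse}) is
equivalent to $S_t-Z_t=O(r(t))$. Theorem \ref{upper} gives the first claim.

For the second, let $\tau(\Delta)$ be the constant (\ref{tau}) of the sampled sequence.
Then
\[
\Delta^{1-2\alpha}\tau(\Delta)=2\lim_{n\to\infty}
\Big(\Delta\sum_{|k|\le n}\rho(k\Delta)^2-\int_{-n\Delta}^{n\Delta}|t|^{-2\alpha}dt\Big).
\]
The function $\rho$ is a convolution of two even functions that decrease on $(0,\infty)$,
so it has the same property. Comparing the sum with an integral gives
$|\Delta^{1-2\alpha}\tau(\Delta)-\tau|\le2\Delta\rho(0)^2$, where $\tau<0$ is the constant of
the continuous case. Hence $\tau(\Delta)<0$ for
$\Delta<\Delta_0:=|\tau|/(2\rho(0)^2)$, and Theorem \ref{lower} applies.
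\end{proof}

\end{document}
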